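\documentclass{article}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\usepackage[braket]{qcircuit}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Quantum block encoding for one-pair semiseparable matrices by sorting two indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Antonioli, Boito, Del Corso and Porcelli constructed a quantum block encoding (QBE) of a real $N\times N$ one-pair semiseparable matrix, $N=2^n$, from oracles for its generators $u,v$, where $u$ has no zero entry. Their proof multiplies the encodings of five factors.

We give a short, self-contained proof that an encoding with their parameters exists, using the same oracles and a different circuit. The $(i,j)$ entry of the matrix is $u_{\min(i,j)}v_{\max(i,j)}$, so it suffices to sort two indices inside the standard circuit for dense matrices. For data with $t$ digits, this takes four oracle calls, $\mathcal{O}(\log N+{\rm poly}(t))$ further gates and $\log_2N+1$ ancillas, besides work qubits that are returned to zero. For fixed bounds on the generators and fixed precision, the scaling factor and the error bound are linear in $N$ instead of quadratic. Zero entries in $u$ are allowed.
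\end{abstract}

\section{Introduction}

A quantum algorithm usually receives a matrix as a block encoding, that is, as a circuit whose unitary contains a scaled copy of the matrix in its leading block \cite{GSLW}. The cost of the algorithm depends on the size of this circuit and on the scaling factor, and structure in the matrix can help with both. Encodings are known for sparse matrices \cite{GSLW,CLVY}, for matrices with displacement structure \cite{Wan} and for hierarchical matrices \cite{NKL,TL}. The compiler of \cite{SY} derives encodings from formulas for the entries.

One-pair semiseparable matrices were treated by Antonioli, Boito, Del Corso and Porcelli \cite{ABDP}. They start from a factorization $D_uL\Delta_zL^TD_u$ into diagonal and triangular matrices. They encode $L$ with controlled shifts, and $\Delta_z$ as a difference of two products that involve inverses of diagonal matrices. The scaling factors and errors are then propagated through the five factors. The outcome is their main result, \cite[Theorem 14]{ABDP}. Its scaling factor is of order $N^2$, and they leave open whether order $N$ can be reached.

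In this work we obtain that result without a factorization, an inverse, or a rule for sums or products of encodings. Once the row and column indices are in increasing order, an entry of the matrix is the product of one entry of $u$ and one entry of $v$. We turn this product into the angle of a rotation. Correctness then follows from one inner product, and the error bound from one triangle inequality. The setting is that of \cite{ABDP}: the data are real, $N$ is a power of two, and the generators are supplied by oracles. The scaling factor comes out linear in $N$, which answers their question.

The theorem in \cite{ABDP} is phrased in terms of a particular circuit. We prove all of its bounds, for all the inputs it allows, with a different circuit, and we do not re-examine theirs.

Sections~\ref{sec:onepair} and~\ref{sec:circuits} fix the notation and the input model. Section~\ref{sec:QBE} contains the construction (Theorem~\ref{thm:direct}) and derives the bounds of \cite{ABDP} from it (Theorem~\ref{thm:main}).

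The individual tools are known. The arrangement of Hadamard gates, a rotation and a swap is the usual encoding of a dense matrix from an entry oracle; see \cite[Theorem 1]{FABLE} and \cite[Lemma 3.2]{NKL}, which are dense versions of \cite[Lemma 48]{GSLW}. Uncomputation is due to Bennett \cite{Bennett}, rotations controlled by the digits of an angle appear in \cite{Lin,ABDP}, and the comparator is a ripple-carry circuit as in \cite{CDKM}. Our contribution is the observation that a comparator turns the two generator oracles into an entry oracle, and that the resulting encoding already meets every bound in \cite[Theorem 14]{ABDP}. We verify each step directly, taking for granted only elementary facts about gates and binary arithmetic.

\section{One-pair semiseparable matrices}\label{sec:onepair}

Throughout, $N=2^n$ and indices run from $0$ to $N-1$. The following class goes back to Gantmacher and Krein \cite{GK}.

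\begin{definition}\label{def:onepair}
The one-pair matrix $S=S(u,v)$ with generators $u,v\in\mathbb{R}^N$ has entries
\[
S_{ij}=u_{\min(i,j)}\,v_{\max(i,j)}.
\]
\end{definition}

As in \cite{ABDP}, we write
\[
M_u=\max_i|u_i|,\qquad m_u=\min_i|u_i|,\qquad M_v=\max_i|v_i|,\qquad c=\frac{\sqrt{\pi^2-1}}{\pi}.
\]
Note that $1/2<c<1$.

\section{Quantum circuits and block encodings}\label{sec:circuits}

\paragraph{Gates.}
We count one-qubit gates and CNOT gates. A Toffoli gate, a controlled swap of two qubits and a controlled rotation each cost $\mathcal{O}(1)$ of these \cite{NC}. We use the Hadamard gate $H$ and the rotation
\[
R_y(2\theta)=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.
\]
A Boolean circuit of size $s$ can be run on basis states with $\mathcal{O}(s)$ Toffoli and NOT gates, by writing the value of each of its gates on a fresh qubit.

\begin{definition}
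A unitary $U$ on $m+n$ qubits is an $(\alpha,m,\varepsilon)$-block encoding of $A\in\mathbb{R}^{N\times N}$ if
\[
\bigl\|A-\alpha\,(\bra{0^m}\otimes I_N)\,U\,(\ket{0^m}\otimes I_N)\bigr\|_2\le\varepsilon .
\]
\end{definition}

The circuit for $U$ may also use \emph{work qubits}, which start in $\ket{0}$ and are returned exactly to $\ket{0}$. Following \cite{ABDP}, we do not count them among the $m$ ancillas.

\paragraph{Input model.}
Let $t\ge1$ be an integer that measures the precision of the data.

\begin{definition}\label{def:oracle}
Let $w\in\mathbb{R}^N$, and let $a>0$ be a bound for all $|w_i|$. An $(a,\epsilon)$-oracle for $w$ is a unitary $O_w$ with
\[
O_w\ket{0}\ket{i}=\ket{x_i}\ket{i},\qquad |w_i-ax_i|\le\epsilon\qquad\text{for all } i,
\]
where each $x_i\in[-1,1]$ is a signed binary fixed-point number with $\mathcal{O}(t)$ digits.
\end{definition}

The diagonal oracles of \cite[Theorem 8]{ABDP} have this form. With $s$ digits, they have $a=\max_i|w_i|/c$ and $\epsilon=2^{-s}a$.

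\section{QBE for one-pair matrices}\label{sec:QBE}

\subsection{The rotation angle}

We first convert a product into an angle. Circuits for inverse trigonometric functions are a hypothesis in \cite{ABDP}. The one we need is obtained by bisection.

\begin{lemma}\label{lem:angle}
Let $p=t+3$. There is a Boolean circuit of size ${\rm poly}(t)$ that, given fixed-point numbers $x,y\in[-1,1]$ with $\mathcal{O}(t)$ digits, returns an integer $0\le q<2^p$ such that
\[
|\cos(\pi q/2^p)-xy|\le2^{-t}.
\]
\end{lemma}

\begin{proof}
Put $h=2^{-p}$ and compute $xy$ exactly. For an integer $0\le q\le 2^p$, let $C(q)$ approximate $\cos(\pi qh)$ within $h$, with $C(0)=1$ and $C(2^p)=-1$. Summing $\mathcal{O}(p)$ terms of the Taylor series with $\mathcal{O}(p)$ digits computes such a $C$ in size ${\rm poly}(p)$.

The inequalities $C(q)\ge xy\ge C(q')$ hold for $(q,q')=(0,2^p)$. They are preserved if we replace $q$ by the midpoint $r$ when $C(r)\ge xy$, and replace $q'$ by $r$ otherwise. After $p$ steps $q'=q+1$, and so
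\[
-h\le\cos(\pi qh)-xy\le\cos(\pi qh)-C(q+1)\le\pi h+h<2^{-t}.\qedhere
\]
\end{proof}

\subsection{QBE of the matrix $S$}

The circuit is shown in Figure~\ref{fig:circuit}. It acts on one rotation qubit, a work register and two index registers of $n$ qubits. The rotation qubit and the first index register are the ancillas.

\begin{figure}[ht]
\[
\Qcircuit @C=0.9em @R=0.7em {
\lstick{\ket{0}} & \qw & \qw & \qw & \gate{R_y} & \qw & \qw & \qw & \qw\\
\lstick{\text{work }\ket{0}} & {/}\qw & \qw & \multigate{2}{W} & \ctrl{-1} & \multigate{2}{W^\dagger} & \qw & \qw & \qw\\
\lstick{\ket{0^n}} & {/}\qw & \gate{H^{\otimes n}} & \ghost{W} & \qw & \ghost{W^\dagger} & \qswap & \gate{H^{\otimes n}} & \qw\\
\lstick{\ket{j}} & {/}\qw & \qw & \ghost{W} & \qw & \ghost{W^\dagger} & \qswap\qwx & \qw & \qw
}
\]
\caption{The block encoding of $S$. The circuit $W$ sorts the two indices, reads one entry of each generator and computes an angle.}
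\label{fig:circuit}
\end{figure}

\begin{theorem}\label{thm:direct}
Let $u,v\in\mathbb{R}^N$, $N=2^n$, be given by an $(a,\epsilon_u)$-oracle $O_u$ and a $(b,\epsilon_v)$-oracle $O_v$ with $\mathcal{O}(t)$ digits. Then the circuit in Figure~\ref{fig:circuit} is an
\[
\bigl(Nab,\ n+1,\ N(a\epsilon_v+b\epsilon_u+2^{-t}ab)\bigr)\text{-block encoding}
\]
of $S(u,v)$. It calls each of $O_u,O_v,O_u^\dagger,O_v^\dagger$ once, and it uses $\mathcal{O}(n+{\rm poly}(t))$ further gates and $n+{\rm poly}(t)$ work qubits.
\end{theorem}

\begin{proof}
On the index state $\ket{i}\ket{j}$, the circuit $W$ performs three steps and keeps all intermediate results in the work register.
\begin{enumerate}
\item \emph{Sort.} Let $i_r,j_r$ be the binary digits of $i,j$, least significant first. Starting from $\beta_0=0$, write $\beta_{r+1}={\rm majority}(i_r,1-j_r,\beta_r)$ on a fresh qubit, for $r=0,\ldots,n-1$. Then $\beta_n=1$ exactly when $i>j$. Swap the index registers if $\beta_n=1$. They now hold $k=\min(i,j)$ and $\ell=\max(i,j)$.
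\item \emph{Read.} Call $O_u$ on $k$ and $O_v$ on $\ell$, and denote the answers by $x_k$ and $y_\ell$.
\item \emph{Find the angle.} By Lemma~\ref{lem:angle}, compute $q$ such that $\theta_{ij}=\pi q/2^p$ satisfies $|\cos\theta_{ij}-x_ky_\ell|\le2^{-t}$.
\end{enumerate}
Next, for $r=0,\ldots,p-1$, apply $R_y(2\pi\,2^{r-p})$ to the rotation qubit, controlled by the $r$-th binary digit of $q$. These rotations compose to $R_y(2\theta_{ij})$. The other registers are in a basis state, which the rotations leave unchanged, so $W^\dagger$ restores $\ket{i}\ket{j}$ and clears the work register. We have thus implemented
\[
R=\sum_{i,j}R_y(2\theta_{ij})\otimes\ket{i}\bra{i}\otimes\ket{j}\bra{j}.
\]
The whole circuit is
\[
U=(I_2\otimes H^{\otimes n}\otimes I_N)\,(I_2\otimes{\rm SWAP})\,R\,(I_2\otimes H^{\otimes n}\otimes I_N),
\]
where SWAP exchanges the index registers. Step 1 and the outer gates cost $\mathcal{O}(n)$, while step 3 and the rotations cost ${\rm poly}(t)$. This gives the stated counts.

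Write $\ket{+}=H^{\otimes n}\ket{0^n}=N^{-1/2}\sum_r\ket{r}$. Since $R$ preserves both indices, the leading block of $U$ has entries
\begin{equation}\label{eq:block}
\bra{0,0^n,i}U\ket{0,0^n,j}=\bra{0,i,+}R\ket{0,+,j}=\frac{\cos\theta_{ij}}{N}.
\end{equation}
Hence the error matrix $E$ has entries $E_{ij}=u_kv_\ell-ab\cos\theta_{ij}$, and
\begin{align*}
|E_{ij}|&\le|u_k|\,|v_\ell-by_\ell|+|by_\ell|\,|u_k-ax_k|+ab\,|x_ky_\ell-\cos\theta_{ij}|\\
&\le a\epsilon_v+b\epsilon_u+2^{-t}ab .
\end{align*}
The claim follows from $\|E\|_2\le\|E\|_F\le N\max_{i,j}|E_{ij}|$.
\end{proof}

\subsection{The final block encoding}

It remains to substitute the parameters of \cite{ABDP}. Part (ii) below is the encoding of \cite[Theorem 14]{ABDP}, for which depth $\mathcal{O}({\rm polylog}(N)+{\rm poly}(t))$ and twelve oracle calls are allowed there.

\begin{theorem}\label{thm:main}
Let $N=2^n$, let $u,v\in\mathbb{R}^N$ with $m_u>0$ and $v\ne0$, and let $\epsilon_u,\epsilon_v>0$. Put
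\[
t=\max\left\{\left\lceil\log_2\frac{M_v\pi}{c\,\epsilon_v}\right\rceil,\ \left\lceil\log_2\frac{\pi M_u}{\epsilon_u}\right\rceil+\left\lceil\log_2\frac{cM_u}{m_u}\right\rceil\right\}+1,
\]
or $t=1$ if this number is not positive. Suppose that $u$ and $v$ are given by an $(M_u/c,\epsilon_u)$-oracle and an $(M_v/c,\epsilon_v)$-oracle with $\mathcal{O}(t)$ digits. Then $S(u,v)$ has
\begin{description}
\item[(i)] an $(\alpha_1,\,n+1,\,\varepsilon_1)$-block encoding, where
\[
\alpha_1=\frac{NM_uM_v}{c^2},\qquad \varepsilon_1=\frac{N}{c}\,(2M_u\epsilon_v+M_v\epsilon_u);
\]
\item[(ii)] an $(\alpha_0,\,2n+7,\,\varepsilon_0)$-block encoding, where
\[
\alpha_0=\frac{2N^2M_u^2M_v}{c^4m_u},\qquad
\varepsilon_0=\frac{2N^2M_u}{c^2}\left(\frac{M_u}{m_u}\epsilon_v+M_v\Bigl(M_u+\frac{2}{c\,m_u}\Bigr)\epsilon_u\right).
\]
\end{description}
Each has size, and hence depth, $\mathcal{O}(\log N+{\rm poly}(t))$, plus four oracle calls.
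\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:direct} with $a=M_u/c$ and $b=M_v/c$. The definition of $t$ gives $2^{-t}b\le\epsilon_v$, so the error is at most $N(2a\epsilon_v+b\epsilon_u)=\varepsilon_1$. This proves (i).

Since $M_u\ge m_u$ and $c<1$, we have
\[
\alpha_0\ge\alpha_1,\qquad \varepsilon_0\ge\frac{2N^2}{c^2}\,(M_u\epsilon_v+2M_v\epsilon_u)\ge\varepsilon_1 .
\]
Add one ancilla on which we apply $R_y(2\arccos(\alpha_1/\alpha_0))$, and $n+5$ idle ancillas. The leading block is multiplied by $\alpha_1/\alpha_0$, so the error matrix for the scaling factor $\alpha_0$ is the same as in (i). This proves (ii).
\end{proof}

\begin{remark}
The oracles of \cite{ABDP} satisfy the hypothesis of Theorem~\ref{thm:main}. Indeed, $cM_u/m_u>1/2$ gives $\lceil\log_2(cM_u/m_u)\rceil\ge0$. Thus with $t$ digits their errors are $2^{-t}M_u/c\le\epsilon_u$ and $2^{-t}M_v/c\le\epsilon_v$. The same is true of the numbers of digits that \cite[Theorem 8]{ABDP} prescribes separately for the tolerances $\epsilon_u$ and $\epsilon_v$: each is at most $t+1$, and the errors are at most $\epsilon_u/(2\pi)$ and $\epsilon_v/(2\pi)$.
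\end{remark}

\subsection{Further considerations on the encoding}

\paragraph{The scaling factor.}
Every $(\alpha,m,\varepsilon)$-block encoding of $S$ has $\alpha\ge\|S\|_2-\varepsilon$. For constant generators, the example used in \cite[Section 5.5]{ABDP}, we have $\|S\|_2=NM_uM_v$. So, as the error tends to zero, no bound in terms of $N$, $M_u$ and $M_v$ alone can improve on $\alpha_1$ by more than the factor $c^{-2}<1.12$. That factor comes only from the normalization of the oracles, and it disappears if $a=M_u$ and $b=M_v$. This is a worst-case statement: a particular $S$ may have a much smaller norm.

\paragraph{Preserving the structure.}
One more ancilla makes the encoded matrix exactly one-pair. Apply Lemma~\ref{lem:angle} to the pairs $(x_k,1)$ and $(y_\ell,1)$, and use the resulting angles $\varphi_k$ and $\psi_\ell$ to rotate two different qubits. The right-hand side of \eqref{eq:block} becomes $\cos\varphi_k\cos\psi_\ell/N$. We obtain an $(Nab,n+2,0)$-block encoding of $S(\hat u,\hat v)$, where $\hat u_k=a\cos\varphi_k$, $\hat v_\ell=b\cos\psi_\ell$, and
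\[
\|u-\hat u\|_\infty\le\epsilon_u+2^{-t}a,\qquad \|v-\hat v\|_\infty\le\epsilon_v+2^{-t}b .
\]

\paragraph{The order of the generators.}
Definition~\ref{def:onepair} agrees with \cite[Definition 1]{ABDP}. The product $D_uL\Delta_zL^TD_u$ in \cite[Proposition 3]{ABDP} has entries $u_{\max(i,j)}v_{\min(i,j)}$, which is the opposite convention. Our theorems hold for it with the same parameters: in step 2, call $O_u$ on $\ell$ and $O_v$ on $k$.

\section{Conclusions}

For real generators of length $N=2^n$ given by oracles, a comparison of two indices reduces the block encoding of a one-pair matrix to the standard circuit for dense matrices. This yields the bounds of \cite{ABDP}, together with a scaling factor that is linear in $N$. As in that work, the total depth is polylogarithmic in $N$ provided that $t$ and the depth of the oracles are. We have not addressed the cost of loading arbitrary generators, or the problem of matching $\|S\|_2$ for each individual matrix.

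\end{document}
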